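# On the Remainder of the Gaussian Approximation for the Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete memoryless channels with error probability below $1/2$, and for Slepian–Wolf coding, the Gaussian approximation is accurate to $O(\log n)$ bits. Tan and Kosut gave an inner bound with the same remainder for the multiple-access channel and asked for a matching outer bound. We show that, for the sum rate of two-user discrete memoryless multiple-access channels with average error probability $\epsilon\in(0,1/2)$, no remainder $O(n^\beta)$ with $\beta<1/2$ holds for all channels. We construct a channel, with exactly known sum capacity and dispersion, whose optimal codes fall short of the Gaussian approximation by an amount of order between $\sqrt n/\log^8 n$ and $\sqrt n/\log n$. For every integer $r\ge3$, we also construct a channel whose optimal codes exceed the approximation by $(c+o(1))\,n^{(r-1)/(2r-1)}$ bits, with $c>0$ explicit. The first example comes from a general theorem that ties the remainder to approximate matrix solutions of a finite system of relations.

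## I. Introduction

A second-order coding theorem summarizes a channel by two numbers, its capacity $C$ and its dispersion $V$. The value of this summary depends on how much it leaves out. For every discrete memoryless channel and every $\epsilon\in(0,1/2)$, the largest code size satisfies [1], [2]
$$\log M^*(n,\epsilon)=nC-\sqrt{nV}\,\mathrm Q^{-1}(\epsilon)+O(\log n).\tag{1}$$

Tan and Kosut [3] extended (1), with the same remainder, to the Slepian–Wolf region. For the discrete memoryless multiple-access channel (DM-MAC) they proved an inner bound with this remainder [3, Thm. 4]. They noted that it yields bounds on the sum-rate dispersion, and left the converse open.

We ask how accurate an expansion such as (1) can be for the sum rate of a DM-MAC, even when the correct dispersion is used. The remainder turns out to be as large as $n^{1/2-o(1)}$ for some channels.

### A. Summary of Main Results

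All results concern two senders, finite alphabets, and a fixed average error probability $\epsilon\in(0,1/2)$.

1. There is a DM-MAC whose remainder is negative and of order $\sqrt n/(\log n)^{\Theta(1)}$ (Theorem 1). We locate the exponent of the logarithm only between $1$ and $8$.
2. For each exponent $\frac25,\frac37,\frac49,\dots$ there is a DM-MAC whose remainder is positive and grows as that power of $n$. We determine the leading constant (Theorem 2).
3. Every finite system of relations among orthogonal matrices gives rise to a DM-MAC. Up to $O(n^{0.495})$, its remainder is bounded above in terms of the best approximate solution in orthogonal matrices, and below in terms of the best one in signed permutation matrices (Theorem 3).

### B. Related Work

Chen, Effros and Kostina [4] found the logarithmic term of the Slepian–Wolf region. For the DM-MAC, Scarlett, Martinez and Guillén i Fàbregas [5] improved the inner bound of [3] using constant-composition codes, with remainder $O(n^{1/4})$. Kosut [6] proved an $O(\sqrt n)$ converse, and our Lemma 5 is a form of his wringing step. Tan [7] determined the second-order region at the corners of the Gaussian MAC.

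The closest work is [8]. It matches the bound of [5] for a broad class of DM-MACs, and exhibits channels on which dependence across time improves that bound. Its converse partitions each codebook into cells, bounds the output divergence conditioned on correct decoding, and shows that the bilinear interaction of the two codewords is approximately Gaussian. Our converse for Theorem 3 has the same three ingredients. We need polynomial error bounds, and we need them for channels where correlations across time affect the answer.

A term growing at least as $n^{1/3}$ is known for certain single-user channels with zero dispersion and $\epsilon>1/2$ [2]. We know of no earlier DM-MAC shown to have a super-logarithmic sum-rate remainder at $\epsilon<1/2$.

Nonlocal games were embedded in MACs, at first order, in [9]. Dimension bounds for approximate solutions of relations were studied in [10]. The idea behind our relations (4), a Clifford algebra with a shift and a doubling map, is Slofstra's [11]. The dimension argument in Lemma 8 follows Gowers and Hatami [12]. Lemma 7 is related to the near-linearity of high-dimensional regressions observed by Hall and Li [13].

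### C. Paper Organization

Section II states and interprets the results, and Section III lists open problems. Section IV contains the proofs. Two lemmas are proved in the appendices.

### D. Notation

Logarithms are to base $2$, and $q:=\mathrm Q^{-1}(\epsilon)>0$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A $d\times d$ matrix $G$ acts on $\mathbb R^d\otimes\mathbb R^m$ as $G\otimes I$. An *involution* is a symmetric matrix whose square is $I$. The symbol $O_1(x)$ denotes a random variable whose mean absolute value is $O(x)$. Implied constants never depend on the blocklength, the matrix size $m$, or the code.

## II. The Sum Rate of the Multiple-Access Channel

### A. Definitions

A code of length $n$ has two encoders and a decoder. The messages $M_1,M_2$ are independent and uniform on sets $\mathcal M_1,\mathcal M_2$. Let $M^*(n,\epsilon)$ be the largest value of $|\mathcal M_1||\mathcal M_2|$ among codes with average error probability at most $\epsilon$.

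The channels of Theorems 1 and 2 are normalized to have dispersion $1$. Accordingly, for a channel with sum capacity $C$, we define the *remainder*
$$\rho(n,\epsilon):=\log M^*(n,\epsilon)-nC+q\sqrt n.$$

A *system of relations* consists of finitely many generators and finitely many equations $\omega_j=\sigma_j$. Here $\omega_j$ is a nonempty word in the generators and their inverses, and $\sigma_j=\pm1$. The *defect* of an assignment $U$ of $m\times m$ orthogonal matrices to the generators is
$$\frac1m\sum_j\|\omega_j(U)-\sigma_jI\|_F^2.$$
Let $\delta_{\rm O}(m)$ be the least defect in size $m$. Let $\delta_{\rm P}(x)$ be the least defect among assignments of signed permutation matrices of size at most $x$.

### B. Main Results and Interpretation

**Theorem 1 (Slow convergence).** *There is a two-user DM-MAC with rational transition probabilities, and constants $c_1,c_2>0$, such that for every $\epsilon\in(0,1/2)$ and all large $n$,*
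$$-c_1q\,\frac{\sqrt n}{\log n}\le\rho(n,\epsilon)\le-c_2q\,\frac{\sqrt n}{\log^8n}.$$

**Theorem 2 (Power laws).** *For every integer $r\ge3$ there is a two-user DM-MAC with rational transition probabilities such that, for every $\epsilon\in(0,1/2)$,*
$$\rho(n,\epsilon)=\left(\frac{(2r-1)q}{8r}\,(4q\ln2)^{\frac1{2r-1}}+o(1)\right)n^{\frac{r-1}{2r-1}}.\tag{2}$$

**Theorem 3 (Relations and remainders).** *For every system of relations there is a two-user DM-MAC with rational transition probabilities and integer sum capacity, and constants $c_1,c_2>0$, such that for every $\epsilon\in(0,1/2)$,*
$$-c_1q\sqrt n\,\delta_{\rm P}(n^{1/4})-O(n^{1/4})\le\rho(n,\epsilon)\le-c_2q\sqrt n\,\delta_{\rm O}(n)+O(n^{0.495}).\tag{3}$$

*1) Discussion of Theorem 1.* The sum-rate dispersion of this channel exists and equals $1$. However, any achievability bound of the form $nC-q\sqrt{nV}-O(n^\beta)$ with $\beta<1/2$ must have $V>1$. In particular, the bounds of [3] and [5] do not attain the dispersion with any fixed input distribution, even on blocks of any fixed number of letters.

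*2) Discussion of Theorem 2.* Here the mutual information has a degenerate maximum over product distributions. The senders can move away from the maximizer at very little cost, and doing so reduces the variance. The gain is attained by i.i.d. codebooks whose distribution depends on $n$. It is therefore a reason to retain the union over input distributions that appears in [3, Thm. 4].

*3) Discussion of Theorem 3.* The senders transmit vectors, and the receiver sees a noisy version of their sum. To approach capacity, the sum must be white. The individual codewords need not be: their covariances across time can be $A$ and $I-A$. The information variance is a quadratic function of $A$. We design it so that its excess over $1$ measures a defect. A code of length $n$ can only use matrices of size $n$, so the blocklength limits the dispersion available to it.

For Theorem 1 we use generators $x,z,t,w$. With $x_i:=z^ixz^{-i}$, the relations are
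$$\begin{gathered}x^2=1,\qquad x_0x_1=-x_1x_0,\qquad txt^{-1}=x,\qquad tzt^{-1}=z^2,\\ wz^2w^{-1}=z^2,\qquad wx_0w^{-1}=x_0,\qquad wx_1w^{-1}=x_3.\end{gathered}\tag{4}$$

## III. Discussion and Open Problems

A general dispersion theorem for the sum rate of the DM-MAC cannot have the accuracy that holds for single-user channels and Slepian–Wolf coding. Our channels are built for this purpose and have large alphabets, so the results say nothing about typical channels.

Three questions remain. What is the exact power of $\log n$ in Theorem 1? Can the convergence be slower still? Does $(\log M^*(n,\epsilon)-nC)/\sqrt n$ converge for every DM-MAC?

## IV. Proofs of the Main Results

### A. Preliminary Results

All our channels have the following form. Fix:

- finite sets $\mathcal A,\mathcal B,\mathcal Y$;
- a positive rational kernel $K(y|a,b)$ and a positive rational distribution $p$ on $\mathcal Y$;
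- rational-valued functions $\mu,v$ on $\mathcal A\times\mathcal B$ with $|\mu|\le\frac14$ and $|v-1|\le\frac12$.

The law on $\{-2,0,2\}$ that gives $\pm2$ probability $(v+\mu^2)/8\pm\mu/4$ has mean $\mu$ and variance $v$. Realize it as $\zeta=\zeta(J,a,b)$, with $J$ uniform on a finite set. Put $\Lambda:=\max K/p$. Choose positive integers $C$ and $D_0$ such that $2^{C/2}\ge8\Lambda$ and $D_0K/(4p)$ is always an integer.

The inputs are $(a,u_1)$ and $(b,u_2)$, where $u_1,u_2\in\mathbb Z_{2^CD_0}$. The channel $W$ draws $Y\sim K(\cdot|a,b)$ and, independently, $J$. It then draws $N$ uniformly from
$$\{1,\dots,2^{-\zeta}D_0K(Y|a,b)/p(Y)\}$$
and outputs $(Y,J,u_1+u_2+N)$.

For a law $P$ on $\mathcal Y^n$, let $\bar P$ be its product with the uniform law on the other output components. For positive $P$, almost surely,
$$\imath_P:=\log\frac{W^n}{\bar P}=nC+\sum_{i=1}^n\zeta_i-\log\frac{P(Y^n)}{p^n(Y^n)}.\tag{5}$$
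When $u_1$ or $u_2$ is uniform and independent of everything else, the output law is $\bar P_Y$. Hence the sum capacity is
$$\max\big[C+\mathsf E\mu(a,b)-D(P_Y\|p)\big],\tag{6}$$
where the maximum is over independent $a$ and $b$.

A *rectangle* is a nonempty product subset of $\mathcal M_1\times\mathcal M_2$.

**Lemma 4.** *(a) Let $a^n,b^n$ be independent, let $P$ be the resulting law of $Y^n$, and let $0\le L\le nC$. There is a code with $\log|\mathcal M_1||\mathcal M_2|\ge L-2$ and error probability at most $\mathsf P(\imath_P\le L+\log n)+3/n$.*

*(b) For every code, rectangle $\mathcal R$ and positive $P$,*
$$\mathsf P(\text{correct}\mid\mathcal R)\le\mathsf P(\imath_P>\log|\mathcal R|-\log n\mid\mathcal R)+1/n.$$

*Proof.* (a) We use [14, Lemma 7.10.1]. For independent inputs, it gives a code whose error probability is at most $3/n$ plus the probability that one of the three information densities fails to exceed the corresponding log code size by more than $\log n$. Take uniform $u_1^n,u_2^n$ and $|\mathcal M_1|=|\mathcal M_2|=\lfloor2^{L/2}\rfloor$. The two conditional densities are always at least $n(C-2-\log\Lambda)\ge nC/2+n$. The third density is $\imath_P$.

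(b) Outputs that are decoded correctly and satisfy $W^n\le|\mathcal R|\bar P/n$ have total probability at most $1/n$, because the decoding sets are disjoint. ∎

**Lemma 5 (Wringing).** *Fix a code, an event $\mathcal E$ of probability at least $\pi>0$, and $\eta\in(0,1)$. There is a rectangle $\mathcal R$ with $\mathsf P(\mathcal E|\mathcal R)\ge\pi$ and $\mathsf P(\mathcal R)\ge\pi^{1/\eta}$ such that $\mathsf P':=\mathsf P(\cdot\,|\mathcal E\cap\mathcal R)$ satisfies*
$$\big|\mathsf E'[f(M_1)g(M_2)]-\mathsf E[f(M_1)|\mathcal R]\,\mathsf E[g(M_2)|\mathcal R]\big|\le2\eta\tag{7}$$
*for all $f,g$ with values in $[0,1]$, and*
$$\mathsf E'D\big(P'_{Y^n|M_1M_2}\,\big\|\,K^n(\cdot|a^n,b^n)\big)\le\log(1/\pi).\tag{8}$$

*Proof.* Choose $\mathcal R$ to maximize $\mathsf P(\mathcal E|\mathcal R)\mathsf P(\mathcal R)^\eta$. The maximum is at least $\pi$, which gives the first two claims.

If a subrectangle $\mathcal R'$ has $\mathsf P(\mathcal R'|\mathcal R)=s$, maximality gives $\mathsf P'(\mathcal R')\le s^{1-\eta}\le s+\eta$. Its complement in $\mathcal R$ is a disjoint union of at most two rectangles, so also $\mathsf P'(\mathcal R')\ge s-2\eta$. Integrating over the level sets of $f$ and $g$ gives (7).

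Finally, $D(\mathsf P'\|\mathsf P(\cdot|\mathcal R))\le\log(1/\pi)$. The chain rule then gives (8). ∎

### B. Proof of Theorem 3

The following lemma, proved in Appendix A, converts the relations into a quadratic function.

**Lemma 6.** *For every system of relations there are rational $d\times d$ matrices $G,H$ with $G+G^T\succeq2I$ and $H=H^T$, a rational $h$, a finite set $\mathcal F\subset\mathbb Q$, and $c,c'>0$ such that*
$$\Psi_m(A):=\tfrac1m\operatorname{tr}\big(AG(I-A)G^T+HA\big)+h$$
*has the following properties for every $m$.*

*(a) $\Psi_m(A)\ge c\,\delta_{\rm O}(m)$ whenever $0\preceq A\preceq I$ on $\mathbb R^d\otimes\mathbb R^m$.*

*(b) For every signed permutation assignment of size $m$ and defect $\delta$, there is an orthogonal projection $\Pi$ with $\Psi_m(\Pi)\le c'\delta$. Both $\Pi$ and $I-\Pi$ have entries in $\mathcal F$, and at most $d$ nonzero entries in each row and column.*

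#### 1) The Channel

Let $g$ take finitely many rational values and have the same first $2d$ moments as $\mathcal N(0,1)$. Such a variable exists. Indeed, the Gaussian moment vector is interior to the convex hull of the curve $(x,\dots,x^{2d})$, so it lies in the convex hull of the rational points of that curve.

Let $\mathcal X$ be the finite set of sums of at most $d$ products of an element of $\mathcal F$ and a value of $g$. Put $\mathcal A=\mathcal B=\mathcal X^d$ and $\mathcal Y=\{-\ell,0,\ell\}^d$. Given $s=a+b$, the coordinates of $Y$ are independent, with
$$\mathsf P(Y_j=\pm\ell)=\frac14+\frac{s_j^2-1}{2\ell^2}\pm\frac{s_j}{2\ell}.$$
The integer $\ell$ is large enough to make $K$ positive. Thus $Y_j$ has mean $s_j$ and variance $\ell^2/2-1$. Let $p$ be the $d$-fold product of $(\frac14,\frac12,\frac14)$, and set
$$\mu(a,b)=\lambda a^TGb,\qquad v(a,b)=1+\lambda^2(a^THa+h).$$

From now on, $a,b,Y\in\mathbb R^{dn}$ denote whole sequences. For $w\in\mathbb R^{dn}$, let $p_w(y)\propto p^n(y)e^{\langle w,y\rangle/\ell^2}$, and put $\kappa:=(\log e)/(2\ell^2)$. Hoeffding's lemma gives
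$$\log\frac{p_w(y)}{p^n(y)}\ge\kappa\big(2\langle w,y\rangle-|w|^2\big),\qquad\text{hence}\qquad D(P\|p^n)\ge\kappa|\mathsf E_PY|^2.\tag{9}$$

We have $x^TGz\le-|x|^2+\|G\|\,|x|\,|x+z|$ and $|x|^2+|z|^2\le3|x|^2+2|x+z|^2$. So every small rational $\lambda>0$ satisfies
$$\lambda x^TGz\le\frac\kappa2|x+z|^2-\frac\lambda6\big(|x|^2+|z|^2\big)\quad\text{for all }x,z.\tag{10}$$
Fix such a $\lambda$, also small enough that $|\mu|\le\frac14$, $|v-1|\le\frac12$ and $\lambda^2\Gamma\le\frac18$, where $\Gamma:=d\ell^4\|G\|^2$. By (6), (9) and (10), the sum capacity is at most $C$.

#### 2) Achievability

Take a signed permutation assignment of size $m\le n^{1/4}$ and defect $\delta=\delta_{\rm P}(n^{1/4})$. Let $\Pi$ be as in Lemma 6(b). On each block of $m$ letters, use the inputs
$$\Pi\mathbf g\qquad\text{and}\qquad(I-\Pi)\mathbf g',$$
where $\mathbf g,\mathbf g'\in\mathbb R^{dm}$ consist of independent copies of $g$.

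The probability $K^m(y|\cdot)$ is a polynomial of degree at most $2d$ in each entry of $\mathbf g$ and $\mathbf g'$. Its expectation is therefore unchanged if these vectors are made standard Gaussian. In that case the sum of the inputs is standard Gaussian, and the expectation is $p^m(y)$. So the law of the $Y$-outputs is exactly $p^m$.

The block sums of the $\zeta_i$ are i.i.d., centered, and bounded by $2m$. Their variance is $m(1+\lambda^2\Psi_m(\Pi))\ge m$. Apply Lemma 4(a) to $\lfloor n/m\rfloor$ blocks. The Berry–Esseen error is $O(m/\sqrt n)$, so
$$\log M^*(n,\epsilon)\ge nC-q\sqrt{n(1+\lambda^2c'\delta)}-O(m+\log n).$$
This shows that the sum capacity is $C$, and proves the lower bound in (3).

#### 3) Converse

We use the following central limit theorem, proved in Appendix B.

**Lemma 7.** *Let $Y^\circ\sim p^n$, $M_1$ and $M_2$ be jointly distributed. Put $\alpha=\mathsf E[Y^\circ|M_1]$ and $\beta=\mathsf E[Y^\circ|M_2]$, with covariances $A$ and $B$. Assume:*

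*(i) $\operatorname{Cov}(f(M_1),g(M_2))=O(n^{-0.49})$ uniformly over $|f|,|g|\le1$.*

*(ii) $Y^\circ=\alpha+\beta+Z+e$, where $\mathsf E|e|^2=O(n^{0.76})$. Given $(M_1,M_2)$, the entries of $Z$ are independent, uniformly bounded and centered, with variance $\ell^2/2-1$.*

*Then $\|A+B-I\|_1=O(n^{0.88})$ and $\alpha^TH\alpha=\operatorname{tr}(HA)+O_1(n^{0.88})$. Moreover, if $\beta'$ is an independent copy of $\beta$ and $\tau:=\frac1n\operatorname{tr}(AGBG^T)$, then for all real $\xi$,*
$$\Big|\mathsf Ee^{i\xi\alpha^TG\beta'/\sqrt n}-e^{-\tau\xi^2/2}\Big|\le O(n^{-0.12})\,|\xi|e^{\Gamma\xi^2}.\tag{11}$$

Take an optimal code. By achievability, $\log M^*\ge nC-O(\sqrt n)$. Apply Lemma 5 to the event of correct decoding, with $\pi=1-\epsilon$ and $\eta=n^{-0.49}$. Then $\log|\mathcal R|\ge\log M^*-n^{0.49}$. Put $\bar a=\mathsf E[a|\mathcal R]$ and $\bar b=\mathsf E[b|\mathcal R]$.

*Step 1: The output is nearly white.* Under $\mathsf P'$, the messages are a function of the output. Each possible output therefore has probability $W^n/(|\mathcal R|\,\mathsf P(\text{correct}|\mathcal R))$. By (5) and data processing,
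$$D':=D(P'_Y\|p^n)\le nC-\log|\mathcal R|+1+\mathsf E'\sum_i\zeta_i.$$
Since $\mathsf P'\le2\mathsf P(\cdot|\mathcal R)$, we have $\mathsf E'\sum_i(\zeta_i-\mu(a_i,b_i))=O(\sqrt n)$. Applying (7) to each of the $O(n)$ terms of $a^TGb$ now gives
$$D'\le\lambda\bar a^TG\bar b+O(n^{0.51}).\tag{12}$$

By (8) and Pinsker's inequality for each letter, $\mathsf E'\big|\mathsf E'[Y|M_1,M_2]-a-b\big|^2=O(1)$. By (7), each entry of $\mathsf E'[b|M_1]-\bar b$ is $O_1(\eta)$. These entries are also bounded, so
$$\mathsf E'\big|\mathsf E'[Y|M_1]-a-\bar b\big|^2=O(n^{0.51}).\tag{13}$$
The same holds with the senders exchanged.

In particular, (9) gives $D'\ge\frac34\kappa|\bar a+\bar b|^2-O(n^{0.51})$. Comparing this with (10) and (12), we obtain
$$|\bar a|^2+|\bar b|^2+D'=O(n^{0.51}).\tag{14}$$

*Step 2: Coupling.* Marton's inequality [15] states that any law $P$ on $n$ letters can be coupled with a product law $P_0$ at expected Hamming distance $O(\sqrt{nD(P\|P_0)})$. We use it twice to extend $\mathsf P'$.

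- By (14), there is $Y^\circ\sim p^n$ with $\mathsf E'|Y-Y^\circ|^2=O(n^{0.76})$.
- By (8), there is $\tilde Y$, with law $K^n(\cdot|a,b)$ given the messages, such that $\mathsf E'|Y-\tilde Y|^2=O(\sqrt n)$.

Put $\alpha=\mathsf E'[Y^\circ|M_1]$ and $\beta=\mathsf E'[Y^\circ|M_2]$. By (13) and (14),
$$\mathsf E'|a-\alpha|^2+\mathsf E'|b-\beta|^2=O(n^{0.76}).\tag{15}$$
Thus Lemma 7 applies under $\mathsf P'$, with $Z=\tilde Y-a-b$. Its assumption (i) follows from (7).

*Step 3: Removing directions of large variance.* In this step all moments are taken under $\mathsf P'$. Let $k=\lceil n^{0.49}\rceil$. For any partition of the first sender's messages into at most $n^k$ cells, (9) gives
$$\kappa\,\mathsf E'\big|\mathsf E'[Y|\text{cell}]\big|^2\le D'+k\log n.$$
Together with (13) and (14), this yields
$$\mathsf E'\big|\mathsf E'[a|\text{cell}]\big|^2=O(n^{0.51}).\tag{16}$$

Start from the trivial partition and refine it $k$ times. In each cell, let $u$ be a unit eigenvector of $\operatorname{Cov}(a|\text{cell})$ for its largest eigenvalue $\theta_1$. Split the cell according to $\lfloor\langle u,a\rangle\rfloor$. For large $n$, this creates at most $n$ pieces per cell.

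Within each piece, $\langle u,a\rangle$ has variance at most $1$. Each round therefore increases the left side of (16) by at least $\mathsf E'\theta_1-1$. Consequently one of these partitions has $\mathsf E'\theta_1=O(n^{0.02})$.

Fix that partition. Write $a=\tilde a+\hat a$, where $\tilde a=\mathsf E'[a|\text{cell}]$. Construct $\theta_2$ and $b=\tilde b+\hat b$ in the same way.

*Step 4: The information density.* Let $\mathsf P^\circ$ be the law under which the messages are independent, have their $\mathsf P'$-marginals, and are sent through $W^n$. By (7), it is within $O(\eta)$ of $\mathsf P(\cdot|\mathcal R)$ in total variation. We work under $\mathsf P^\circ$.

Let $P$ be the uniform mixture of the laws $p_w$, with $w=\tilde a+\tilde b$, over all pairs of cells. By (10), $\lambda\tilde a^TG\tilde b\le\kappa|w|^2$. Hence (5) and (9) give
$$\imath_P\le nC+\sum_i\big(\zeta_i-\mu(a_i,b_i)\big)+\lambda\hat a^TG\hat b+T+2k\log n,$$
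where
$$T=\lambda\tilde a^TG\hat b+\lambda\hat a^TG\tilde b-2\kappa\langle w,Y-w\rangle.$$

Given the two cells, $T$ has second moment $O\big((|\tilde a|^2+|\tilde b|^2)(1+\theta_1+\theta_2)\big)$. By Step 3 and Cauchy–Schwarz, $T=O_1(n^{0.27})$.

Next,
$$\hat a^TG\hat b-\alpha^TG\beta=(\hat a-\alpha)^TG\hat b+\alpha^TG(\hat b-\beta).$$
The covariances of $\hat b$ and $\alpha$ have operator norms $O(n^{0.02})$ and $O(1)$. By independence, (15) and (16), this difference is $O_1(n^{0.39})$.

So, outside an event of probability $O(n^{-0.1})$,
$$\imath_P\le nC+\sqrt n\,\Xi+O(n^{0.49}\log n),\qquad\Xi:=\frac{\sum_i(\zeta_i-\mu(a_i,b_i))+\lambda\alpha^TG\beta}{\sqrt n}.\tag{17}$$

*Step 5: Gaussian approximation.* Given the messages, the sum in $\Xi$ has independent, bounded, centered terms. Its variance divided by $n$ is at least $\frac12$. By (15) and Lemma 7, this ratio equals $\sigma^2+O_1(n^{-0.12})$, where
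$$\sigma^2:=1+\lambda^2\big(\tfrac1n\operatorname{tr}(HA)+h\big).$$
By Berry–Esseen, $\Xi$ is within $O(n^{-0.12})$, in Kolmogorov distance, of $\sigma N_0+\lambda\alpha^TG\beta/\sqrt n$. Here $N_0$ is an independent standard Gaussian.

For large $n$ we have $\sigma^2\ge\frac13$. By Fourier inversion and (11), the Kolmogorov distance from the last variable to $\mathcal N(0,\sigma^2+\lambda^2\tau)$ is at most
$$O(n^{-0.12})\int e^{-\xi^2/6+\lambda^2\Gamma\xi^2}\,d\xi=O(n^{-0.12}).$$
Lemma 4(b) and (17) now give
$$\log M^*\le nC-q\sqrt{n(\sigma^2+\lambda^2\tau)}+O(n^{0.495}).\tag{18}$$

Let $A'$ be $A$ with its eigenvalues capped at $1$. Since $B\succeq0$, we have $\|A-A'\|_1\le\|A+B-I\|_1$. Thus $A$ and $B$ are within $O(n^{0.88})$ of $A'$ and $I-A'$ in trace norm. All four matrices have bounded operator norm, so
$$\sigma^2+\lambda^2\tau=1+\lambda^2\Psi_n(A')+O(n^{-0.12})\ge1+\lambda^2c\,\delta_{\rm O}(n)-O(n^{-0.12}).$$
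Since $\delta_{\rm O}$ is bounded, substituting into (18) proves the upper bound in (3). ∎

### C. Proof of Theorem 1

Theorem 1 follows from Theorem 3 and the next lemma.

**Lemma 8.** *For the relations (4) and $m\ge2$, we have $\delta_{\rm O}(m)=\Omega(\log^{-8}m)$ and $\delta_{\rm P}(m)=O(1/\log m)$.*

*Proof of the lower bound.* Take an assignment of defect $\varepsilon^2$, and measure errors in the norm $\|\cdot\|_F/\sqrt m$. The relations give, for $j\ge1$,
$$wx_jw^{-1}=x_{j+2}+O(j\varepsilon)\quad(j\text{ odd}),\qquad tx_jt^{-1}=x_{2j}+O(j\varepsilon).$$
Both conjugations fix $x_0$ up to $O(\varepsilon)$. Conjugate the relation $x_0x_1=-x_1x_0$ repeatedly by $w$, then by $t$, then by $z$. This shows that $x_ix_j=-x_jx_i+O(k^2\varepsilon)$ for $1\le i<j\le k$. Also $x_i^2=I+O(\varepsilon)$.

Let $k$ be the least even integer with $N:=2^{k/2}>4m$. Let $\gamma_1,\dots,\gamma_k$ be anticommuting Hermitian unitaries on $\mathbb C^N$. For $T\subseteq\{1,\dots,k\}$, let $x_T$ and $\gamma_T$ denote the ordered products.

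The $\gamma_T$ are orthogonal in the trace inner product, and $\gamma_T\gamma_{T'}=\pm\gamma_{T\triangle T'}$. The $x_T$ satisfy the same identities, with the same signs, up to $O(k^4\varepsilon)$. Hence $L:=2^{-k}\sum_Tx_T\otimes\gamma_T$ satisfies
$$\operatorname{tr}(LL^*)=\frac mN,\qquad\operatorname{tr}(LLL^*)=\frac mN\big(1-O(k^4\varepsilon)\big).$$
It follows that $\|L\|\ge1-O(k^4\varepsilon)$. But $\|L\|^2\le m/N<\frac14$. So $\varepsilon=\Omega(k^{-4})$, and $k=O(\log m)$.

*Proof of the upper bound.* Consider the real Clifford algebra with generators indexed by $\mathbb Z_{2k}$, each squaring to $1$, in its basis of ordered monomials. Left multiplication $\gamma_c$ by generator $c$ is a signed permutation. Each permutation $\pi$ of $\mathbb Z_{2k}$ induces an automorphism $P_\pi$. This is also a signed permutation, and $P_\pi\gamma_cP_\pi^{-1}=\gamma_{\pi(c)}$.

Let $\pi_c$ fix the indices with the same parity as $c$ and add $2$ to the others. Define a permutation $\phi$ by $\phi(c)=2c$ and $\phi(k+c)=2c+1$ for $0\le c<k$. On the tensor product of $\mathbb R^{\mathbb Z_{2k}}$ with the algebra, set
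$$\begin{aligned}x(e_c\otimes y)&=e_c\otimes\gamma_cy,&z(e_c\otimes y)&=e_{c-1}\otimes y,\\ w(e_c\otimes y)&=e_c\otimes P_{\pi_c}y,&t(e_c\otimes y)&=e_{\phi(c)}\otimes P_\phi y.\end{aligned}$$
Then $x_i(e_c\otimes y)=e_c\otimes\gamma_{c+i}y$. Every relation in (4) holds exactly, except that $tzt^{-1}=z^2$ fails for two of the $2k$ values of $c$. The defect is $O(1/k)$ and the size is $2k\,4^k$. ∎

### D. Proof of Theorem 2

Let $\mathcal A=\{\pm1\}^{r-1}$, $\mathcal B=\{\pm1\}$ and $\mathcal Y=\{1,\dots,r\}\times\{\pm1\}$, with $p$ uniform. For a letter $a=(a^{(1)},\dots,a^{(r-1)})$, put $a^{(0)}=1$ and $a^{(r)}=0$. Define
$$h_j(a,b)=a^{(j)}-a^{(j-1)}b,\qquad K(j,\pm1|a,b)=\frac{1\pm h_j/4}{2r},\qquad\mu=0,\qquad v=1-\frac b2.$$

Write $\mathbf h=(h_1,\dots,h_r)$ and $\kappa=1/(32r\ln2)$. For any joint law of $(a,b)$,
$$D(P_Y\|p)\ge\kappa|\mathsf E\mathbf h|^2,\tag{19}$$
and the ratio of the two sides tends to $1$ as $\mathsf E\mathbf h\to0$. Uniform inputs give $\mathsf E\mathbf h=0$, so the sum capacity is $C$.

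#### 1) Achievability

Use i.i.d. inputs with $\mathsf Eb=t$ and $\mathsf Ea^{(j)}=t^j$ for $j<r$, where $t=t_n\to0$. Then $\mathsf E\mathbf h=(0,\dots,0,-t^r)$. The information density of one letter has mean $C-(\kappa+o(1))t^{2r}$ and variance $1-t/2+O(t^{2r})$. Lemma 4(a) and Berry–Esseen give
$$\rho(n,\epsilon)\ge(1+o(1))\frac{q\sqrt n\,t}4-(\kappa+o(1))\,nt^{2r}-O(\log n).$$
The choice $t^{2r-1}=4q\ln2/\sqrt n$ maximizes $q\sqrt n\,t/4-\kappa nt^{2r}$ and gives the value in (2).

#### 2) Converse

For independent letters with $\mathsf Eb=t$, telescoping gives $\sum_jt^{r-j}\mathsf Eh_j=-t^r$. By Cauchy–Schwarz,
$$|\mathsf E\mathbf h|\ge f(t):=|t|^r\big(1+t^2+\dots+t^{2r-2}\big)^{-1/2}.\tag{20}$$
Let $\check f$ be the largest convex minorant of $f$ on $[-1,1]$. The function $f$ is Lipschitz, convex near $0$, and positive away from $0$. Hence $\check f$ is Lipschitz, equals $f$ near $0$, and is positive away from $0$.

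Fix an optimal code and $\gamma\in(0,1)$. Let $P$ be the law of $Y^n$, and let $t(M_2)$ be the average of the letters $b_i$. For each of its $n+1$ possible values $t$, define
$$\theta_t=(1-\gamma)\kappa n\check f(t)^2-c_\gamma n^{1/3}\log n,\qquad\mathcal E_t=\Big\{t(M_2)=t,\ \log\frac{P(Y^n)}{p^n(Y^n)}<\theta_t\Big\}.$$
We claim that $\mathsf P(\mathcal E_t)<n^{-2}$ if the constant $c_\gamma$ is large enough.

Suppose otherwise. Apply Lemma 5 to $\mathcal E_t$, with $\pi=n^{-2}$ and $\eta=n^{-1/3}$. Since $P'_{Y^n}\le P/\mathsf P(\mathcal E_t\cap\mathcal R)$,
$$D(P'_{Y^n}\|p^n)\le\theta_t+4n^{1/3}\log n.\tag{21}$$

For a lower bound, put $y_i=\mathsf E'\mathbf h(a_i,b_i)$ and $p_i=\mathsf E'K(\cdot|a_i,b_i)$. Then $|\log(p_i/p)|=O(|y_i|)$. By (8), $\sum_iD(P'_{Y_i}\|p_i)\le2\log n$. Using (19), Pinsker's inequality and Cauchy–Schwarz, we get
$$D(P'_{Y^n}\|p^n)\ge\sum_i\mathsf E'\log\frac{p_i(Y_i)}{p(Y_i)}\ge\kappa\sum_i|y_i|^2-O\Big(\sqrt{\log n\textstyle\sum_i|y_i|^2}\Big).$$

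By (7), (20) and Jensen's inequality, $\frac1n\sum_i|y_i|\ge\check f(t)-O(\eta)$. The divergence is therefore at least
$$(1-\gamma)\kappa n\check f(t)^2-O_\gamma(n\eta^2+\log n).$$
For large $c_\gamma$ this contradicts (21), which proves the claim.

Given the messages, $\sum_i\zeta_i$ is centered with variance $n(1-t(M_2)/2)$. Apply Lemma 4(b) to the whole message set, and use the claim and Berry–Esseen. This gives
$$\rho(n,\epsilon)\le\max_{|t|\le1}\Big[q\sqrt n\big(1-\sqrt{1-t/2}\big)-(1-\gamma)\kappa n\check f(t)^2\Big]+O_\gamma(n^{1/3}\log n).$$
The maximizer tends to $0$, where $1-\sqrt{1-t/2}\sim t/4$ and $\check f(t)\sim|t|^r$. Since $(r-1)/(2r-1)>1/3$, the error term is negligible. Letting $n\to\infty$ and then $\gamma\to0$ proves (2). ∎

## Appendix A: Proof of Lemma 6

Matrix errors $O(\cdot)$ in this appendix are in Frobenius norm.

*Step 1: Affine conditions on one involution.* Enlarge the set of generators by a unit $\mathbf 1$, a formal inverse $\bar x$ of each generator $x$, and a separate generator for each nonempty prefix of each word $\omega_j$. The system then consists of two kinds of relations:

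- *triangles* $xy=z$, namely $x\bar x=\mathbf 1$ and (prefix)(next letter) = (next prefix), with $\mathbf 1$ as the empty prefix;
- *pins*, which set $\mathbf 1$ to $1$ and each full word $\omega_j$ to $\sigma_j$.

Give each triangle $xy=z$ its own $3\times3$ diagonal block of a $k\times k$ array. Label its positions $(1,2)$, $(2,3)$, $(1,3)$ by $x,y,z$. Let $E_x$ be the indicator matrix of the positions labelled $x$, and put
$$X(U)=-\tfrac13I+\tfrac23\sum_x\big(E_x\otimes U_x+E_x^T\otimes U_x^T\big).$$
If the $U_x$ are orthogonal and satisfy all triangles, then $T=\frac32(X(U)+I)$ satisfies $T^2=3T$. In that case $X(U)$ is an involution.

Let $X_0$ be the $k\times k$ matrix obtained by giving the pinned generators their values and the others the value $0$. Let $\mathcal C$ be the orthogonal projection of the space of $k\times k$ matrices onto the complement of $\operatorname{span}\{E_x,E_x^T:x\text{ not pinned}\}$. It acts on the first tensor factor. We claim that every involution $X$ on $\mathbb R^k\otimes\mathbb R^m$ satisfies
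$$m\,\delta_{\rm O}(m)=O\big(\|\mathcal C(X-X_0)\|_F^2\big).\tag{22}$$

Let $e=\|\mathcal C(X-X_0)\|_F$. Then $X$ is at distance $e$ from some $X(U)$ that satisfies the pins exactly. Each unpinned $U_x$ is an average of blocks of $\frac32X$, so $\|U_x\|\le\frac32$. Thus $T^2=3T+O(e)$.

Within a triangle, for distinct $i,j,l$, this reads
$$T_{ij}T_{jl}=T_{il}+O(e),\qquad T_{ij}T_{ji}+T_{il}T_{li}=2I+O(e).$$
The first identity gives $T_{il}T_{li}=T_{ij}T_{jl}T_{li}+O(e)=T_{ij}T_{ji}+O(e)$. The second then gives $T_{ij}T_{ij}^T=I+O(e)$. So each $U_x$ is within $O(e)$ of an orthogonal matrix. Telescoping along the prefixes proves (22).

*Step 2: The quadratic function.* The map $\mathcal C$ is rational and commutes with transposition. It is therefore a sum of rational maps $X\mapsto L^TXL'+L'^TXL$. Polarizing with $L\pm L'/2$, we can write
$$\mathcal C(X)=\sum_{l=1}^\nu\big(P_l^TXP_l-N_l^TXN_l\big)$$
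with rational $P_l,N_l$ and $\nu\ge2$.

Let $d=4\nu k$, and view $\mathbb R^d$ as $4\nu$ copies of $\mathbb R^k$. Let $\Theta_0$ be $I_{2\nu}$ minus $1/\nu$ times the all-ones matrix. It is an involution with no zero entry. Put
$$\Sigma=\begin{pmatrix}I_{2\nu}&0\\0&-I_{2\nu}\end{pmatrix},\qquad\Theta=\begin{pmatrix}0&\Theta_0\\\Theta_0&0\end{pmatrix},\qquad R(X)=\tfrac35\,\Sigma\otimes X+\tfrac45\,\Theta\otimes I.$$
Since $\Sigma$ and $\Theta$ anticommute, $R(X)$ is an involution whenever $X$ is.

Stack the $P_l$ into a matrix $P$ and the $N_l$ into a matrix $N$. Let $F$ and $F'$ be the $d\times k$ block columns $(P;0;N;0)$ and $(0;N;0;P)$. For $\Delta_X=R(X)-R(X_0)$ and $Z_X=\frac35\mathcal C(X-X_0)$, we have
$$F^T\Delta_XF=Z_X,\qquad F'^T\Delta_XF'=-Z_X,\qquad F^T\Delta_XF'=0.\tag{23}$$

For a large integer $t$, define
$$S=t\operatorname{diag}(1,\dots,4\nu)\otimes I_k,\qquad\Omega=FF'^T-F'F^T,\qquad G=S+\Omega.$$
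Then $G+G^T=2S\succeq2I$. For symmetric $R$, with $\Delta=R-R(X_0)$, let
$$\mathcal J(R)=\tfrac12\|\Delta S-S\Delta\|_F^2+\operatorname{tr}\big((I-R^2)S^2\big)-\operatorname{tr}(\Delta\Omega\Delta\Omega^T).$$

The quadratic part of $\mathcal J$ is $-\operatorname{tr}(RSRS)-\operatorname{tr}(R\Omega R\Omega^T)$. This equals $-\operatorname{tr}(RGRG^T)$, because $\Omega^T=-\Omega$ makes the mixed terms cancel. So there are rational $H=H^T$ and $h$, independent of $m$, with
$$4m\,\Psi_m(A)=\mathcal J(2A-I).$$
Expanding $\Omega$ also gives
$$-\operatorname{tr}(\Delta\Omega\Delta\Omega^T)=-2\operatorname{tr}\big(F^T\Delta F\,F'^T\Delta F'\big)+2\operatorname{tr}\big((F^T\Delta F')^2\big).\tag{24}$$

*Step 3: Part (b).* Extend the given assignment so that all triangles hold exactly and $U_{\mathbf 1}=I$. Let $X=X(U)$ and $\Pi=(I+R(X))/2$. The first two terms of $\mathcal J(R(X))$ vanish. Only the pins can fail, so (23) and (24) give
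$$\mathcal J(R(X))=2\|Z_X\|_F^2=O(m\delta).$$
Every $m\times m$ block of $\Pi$ and of $I-\Pi$ is a fixed rational multiple of a signed permutation matrix. This gives the claims about their entries.

*Step 4: Part (a).* Let $R=2A-I$, so that $\|R\|\le1$. Let $R_1,\dots,R_{4\nu}$ be its diagonal blocks, one for each copy of $\mathbb R^k$. Let $E$ be the part of $\Delta$ outside these blocks, and put
$$e^2=\|E\|_F^2+\operatorname{tr}(I-R^2).$$
The first two terms of $\mathcal J(R)$ sum to at least $t^2e^2/2$. The implied constants below do not depend on $t$.

Since $0\preceq I-R^2\preceq I$, we have $\|I-R^2\|_F\le e$. Hence $(R-E)^2=I+O(e)$. The diagonal blocks of this identity give $R_l^2=\frac9{25}I+O(e)$. Because $\Theta_0$ has no zero entry, the other blocks give $R_l+R_{l'}=O(e)$ whenever $l\le2\nu<l'$.

Let $X$ be the involution $\operatorname{sign}(R_1)$, with $\operatorname{sign}(0)=1$. The preceding estimates show that $\Delta=\Delta_X+O(e)$. By (23) and (24),
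$$-\operatorname{tr}(\Delta\Omega\Delta\Omega^T)\ge2\|Z_X\|_F^2-O\big(e\|Z_X\|_F+e^2\big)\ge\|Z_X\|_F^2-O(e^2).$$
For large $t$, therefore, $\mathcal J(R)\ge\|Z_X\|_F^2$. Part (a) follows from (22). ∎

## Appendix B: Proof of Lemma 7

Put $\eta=n^{-0.49}$. The vectors $\alpha,\beta$ are centered, with entries bounded by $\ell$. By Jensen's inequality, $\mathsf E\langle x,\alpha\rangle^4$ and $\mathsf E\langle x,\beta\rangle^4$ are $O(|x|^4)$ for every $x$. In particular, $\|A\|,\|B\|=O(1)$.

*Quadratic forms.* Let $L$ be symmetric with $\|L\|\le1$. The entries of $Y^\circ$ are independent, so
$$Y^{\circ T}LY^\circ=\tfrac{\ell^2}2\operatorname{tr}L+O_1(\sqrt n).$$
Replace $Y^\circ$ by $\alpha+\beta+Z$, at a cost of $O_1(n^{0.88})$, and average over $Z$. This gives
$$(\alpha+\beta)^TL(\alpha+\beta)=\operatorname{tr}L+O_1(n^{0.88}).$$

Now condition on $M_2$. By (i), $\mathsf E[\alpha^TL\alpha|M_2]=\operatorname{tr}(LA)+O_1(n\eta)$ and $\mathsf E\big|\mathsf E[\alpha|M_2]\big|^2=O(n\eta)$. Hence
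$$\beta^TL\beta=\operatorname{tr}\big(L(I-A)\big)+O_1(n^{0.88}),$$
uniformly in $L$. Taking expectations gives $\|A+B-I\|_1=O(n^{0.88})$. It follows that
$$\beta^TL\beta=\operatorname{tr}(LB)+O_1(n^{0.88}).\tag{25}$$
The same argument applies to $\alpha$.

*The characteristic function.* Let $u=G\beta'/\sqrt n$. Its entries are $O(n^{-1/2})$, and $\mathsf E\langle u,x\rangle^4=O(|x|^4/n^2)$. Below, $\mathsf E$ holds $u$ fixed and $\mathsf E_u$ averages over $u$. We write $x\approx y$ if $\mathsf E_u|x-y|$ is at most $O(n^{-0.12})$ times a fixed polynomial in $|\xi|$. Define
$$\begin{aligned}\gamma_u&=e^{-\ell^2\xi^2|u|^2/4},&\psi_u&=\mathsf Ee^{i\xi\langle u,\alpha\rangle},\\ \chi_u&=e^{-(\ell^2/2-1)\xi^2|u|^2/2}\,\mathsf Ee^{i\xi\langle u,\beta\rangle},&\psi^{(1)}_u&=\mathsf E\langle u,\alpha\rangle e^{i\xi\langle u,\alpha\rangle}.\end{aligned}$$

We first note that
$$\gamma_u\approx\mathsf Ee^{i\xi\langle u,Y^\circ\rangle}\approx\psi_u\chi_u,\qquad\mathsf E\langle u,\alpha\rangle e^{i\xi\langle u,Y^\circ\rangle}\approx\psi_u^{(1)}\chi_u.\tag{26}$$
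There are three sources of error in (26).

- Dropping the vector $e$ costs $(\mathsf E_u\mathsf E\langle u,e\rangle^2)^{1/2}=O(n^{-0.12})$.
- Replacing the entries of $Y^\circ$ or $Z$ by Gaussians, one at a time, costs $O(n^{-1/2})$.
- Factorizing by (i) costs $O(\sqrt\eta)$, after truncating the factor $\langle u,\alpha\rangle$ at $\eta^{-1/2}$.

Next we show that
$$\mathsf E\langle u,\alpha\rangle e^{i\xi\langle u,Y^\circ\rangle}\approx i\xi\gamma_u\,u^TAu.\tag{27}$$
Put $r_u(y)=e^{i\xi\langle u,y\rangle}-\gamma_u(1+i\xi\langle u,y\rangle)$. Since $\mathsf E\alpha=0$ and $\mathsf E[\alpha Y^{\circ T}]=A$, the two sides of (27) differ by $\mathsf E\langle u,\alpha\rangle r_u(Y^\circ)$.

Choose $\omega_u$ of modulus one so that $\omega_u$ times this difference is nonnegative. Let $u'$ be an independent copy of $u$. By Cauchy–Schwarz,
$$\begin{aligned}\mathsf E_u\big|\mathsf E\langle u,\alpha\rangle r_u(Y^\circ)\big|&=\mathsf E\big[\alpha^T\mathsf E_u[\omega_u\,r_u(Y^\circ)\,u]\big]\\&\le O(\sqrt n)\Big(\mathsf E_{u,u'}|\langle u,u'\rangle|\,\big|\mathsf Er_u(Y^\circ)\overline{r_{u'}(Y^\circ)}\big|\Big)^{1/2}.\end{aligned}$$

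If $Y^\circ$ were Gaussian, the innermost expectation would be $\gamma_u\gamma_{u'}(e^x-1-x)$, with $x=\ell^2\xi^2\langle u,u'\rangle/2$. This is at most $x^2$, because $\gamma_u\gamma_{u'}e^{|x|}\le1$.

The entries of $Y^\circ$ match the first three Gaussian moments. The fourth derivative of $r_u\overline{r_{u'}}$ in any one coordinate is at most $O(n^{-2})(1+|\langle u,y\rangle|+|\langle u',y\rangle|)$, times a polynomial in $|\xi|$. Replacing the entries one at a time therefore costs $O(1/n)$, times such a polynomial.

Finally, $\mathsf E_{u,u'}|\langle u,u'\rangle|^j=O(n^{-j/2})$ for $j\le4$. So the displayed bound is $O(n^{1/2}\,n^{-3/4})$, times a polynomial in $|\xi|$. This proves (27).

Both $\psi_u$ and $\psi_u^{(1)}$ are bounded, so (26) and (27) give
$$\gamma_u\psi_u^{(1)}\approx\psi_u\chi_u\psi_u^{(1)}\approx i\xi\gamma_u(u^TAu)\psi_u\approx i\xi\gamma_u\tau\psi_u.$$
The last step is (25), applied to a multiple of $G^TAG$.

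Divide by $\gamma_u\ge e^{-\Gamma\xi^2/4}$ and average over $u$. The characteristic function $\varphi(\xi)=\mathsf E_u\psi_u$ then satisfies
$$|\varphi'(\xi)+\tau\xi\varphi(\xi)|\le O(n^{-0.12})\,e^{\Gamma\xi^2}.$$
Integrating from $\varphi(0)=1$ gives (11). ∎
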